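\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\Pbb}{\mathbb P}
\newcommand{\Ebb}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Po}{Po}

\title{\bf A Poisson Law for Ties Among the Top Scores in Random Round-Robin Tournaments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a round-robin tournament of $n$ equally strong players in which each match, independently, splits one point between the two opponents. Let $q_n$ be the probability that two given players finish with the same score, and let $\Psi$ be the standard normal tail function. For every fixed nondegenerate outcome distribution, we prove that the $k$ largest scores are distinct with probability
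\[
\exp\Bigl\{-\tbinom n2\,q_n\,\Psi\bigl(\sqrt2\,\Psi^{-1}(k/n)\bigr)\Bigr\}
+O\bigl(n^{-1/8}(\log n)^{5/8}\bigr),
\]
uniformly in $1\le k\le n$. Hence this probability tends to one if and only if $k^2q_n\sqrt{\log(en/k)}\to0$. Malinovsky had shown that $k=o((n/\log n)^{1/4})$ is sufficient for countable outcome sets, and necessary for lattice ones. If the outcome set is finite and its differences span a space of dimension $d$ over the rationals, the threshold is $(n^d/\log n)^{1/4}$ for $d\le3$ and $n$ for $d=4$, while for $d\ge5$ all scores are distinct with probability tending to one. The formula comes from a Poisson approximation that also covers near-ties, with an error bound that depends on the outcome distribution only through its variance and the Poisson mean.
\end{abstract}

\section{Introduction and Problem Statement}

Consider $n$ players, every two of whom meet exactly once. The match between $i$ and $j$ gives $X_{ij}$ points to $i$ and $X_{ji}=1-X_{ij}$ points to $j$, so that player $i$ finishes with the score
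\[
s_i=s_i(n)=\sum_{j\ne i}X_{ij}.
\]

\noindent{Model $M_F$}: The variables $X_{ij}$, $i<j$, are independent with a common distribution $F$ on $[0,1]$. The players are equally strong, meaning that $F$ is symmetric about $1/2$. The variance $\sigma^2$ of $F$ is positive.
\medskip

When $F$ does not depend on $n$ and is carried by its countable set of atoms $D$, this is Model $M_{[0,1]}$ of \citet{M2026a}. The classical tournament (Model $M_1$) has $D=\{0,1\}$, and the chess tournament has $D=\{0,\frac12,1\}$. For background on tournaments and paired comparisons we refer to \citet{Moon1968} and \citet{D1988}.

The study of ties at the top goes back to an assertion of \citet{E1967}: in Model $M_1$ the winner is unique with probability tending to one. \citet{MM2024} proved it by adapting an argument of \citet{EW1977}, and \citet{AM2026} proved it in Model $M_{[0,1]}$. Limit laws for the values of the extreme scores were found by \citet{M2026b}.

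Write $s_{(1)}\le\dots\le s_{(n)}$ for the scores in increasing order, and put
\[
U_{n,k}=\bigl\{s_{(n-k+1)}<s_{(n-k+2)}<\dots<s_{(n)}\bigr\}.
\]
The work closest to ours is \citet{M2026a}. Its main theorem states that, in Model $M_{[0,1]}$, $\Pbb(U_{n,k})\to1$ whenever $k\to\infty$ and
\begin{equation}\label{eq:old}
k=o\bigl((n/\log n)^{1/4}\bigr).
\end{equation}
The revised version of that paper adds two complements. Its Theorem 4.1, given with a sketch of a second moment argument, says that \eqref{eq:old} is necessary when $D$ lies in a lattice. Its Example 4.2 exhibits nonlattice distributions for which $\Pbb(U_{n,n})\to1$. These results do not locate the threshold for a general $D$, and they do not give the limit of $\Pbb(U_{n,k})$ at the threshold even in Model $M_1$.

In this work we settle both questions. We determine $\Pbb(U_{n,k})$ up to a polynomially small error, for every fixed $F$ and all $1\le k\le n$. The arithmetic of $F$ enters only through the number
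\[
q_n=\Pbb\bigl(s_1(n)=s_2(n)\bigr).
\]
We also approximate the distribution of the number of ties, and of near-ties, among the $k$ largest scores. The distribution $F$ may vary with $n$, provided that its variance is not too small.

A parallel problem concerns the largest degrees of the Erd\H os--R\'enyi random graph. For a fixed edge probability, \citet{B1981} showed that $(n/\log n)^{1/4}$ is the threshold for their distinctness, and he estimated the gaps between them. Degrees are binomial, so a local limit theorem is available there. For an arbitrary $F$ we use a symmetrization instead. It shows that the sum of two scores stays nearly normal when their difference is conditioned on any event that is not too rare. The dependence between different pairs is then handled by the coupling form of the Stein--Chen method \citep{BHJ1992}, with the coupling supplied by the transportation inequality of \citet{Mar1986}. To pass from ranks to deterministic levels we follow \citet{M2026a}, and use the negative association of the scores \citep{MR2023}.

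\section{Main Result}

For $g\ge0$, let
\[
T_{n,k}(g)=\sum_{n-k<i<j\le n}\1\{s_{(j)}-s_{(i)}\le g\},
\qquad q_n(g)=\Pbb(|s_1-s_2|\le g).
\]
Thus $T_{n,k}(0)$ counts the tied pairs among the $k$ largest scores, $U_{n,k}=\{T_{n,k}(0)=0\}$, and $q_n=q_n(0)$. Let $\Psi=1-\Phi$ be the standard normal tail function, and define
\[
H(p)=\Psi\bigl(\sqrt2\,\Psi^{-1}(p)\bigr),\qquad
\lambda_{n,k}(g)=\binom n2\,q_n(g)\,H(k/n),
\]
with $H(0)=0$ and $H(1)=1$. By Mills' ratio, $\Psi(\sqrt2x)\sim\sqrt\pi\,x\,\Psi(x)^2$ as $x\to\infty$. Hence
\begin{equation}\label{eq:H}
H(p)\sim p^2\sqrt{2\pi\log(1/p)}\quad(p\to0),\qquad
H(p)\asymp p^2\sqrt{\log(e/p)}\quad(0<p\le1).
\end{equation}
We write $\Po(\lambda)$ for the Poisson law with mean $\lambda$ and $\dtv$ for total variation distance.

\begin{thm}\label{thm1}
There is an absolute constant $C$ with the following property. In Model $M_F$, let $n\ge3$, $1\le k\le n$ and $g\ge0$, and put
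\[
\lambda=\lambda_{n,k}(g),\qquad
\eta=\left(\frac{(1+g)(\log n)^{5/2}}{\sigma\sqrt n}\right)^{1/4}.
\]
Then
\begin{align}
\bigl|\Pbb(T_{n,k}(g)=0)-e^{-\lambda}\bigr|&\le C\eta,\label{eq:main1}\\
\dtv\bigl(T_{n,k}(g),\Po(\lambda)\bigr)&\le C(1+\lambda)\eta.\label{eq:main2}
\end{align}
\end{thm}

Taking $g=0$ and using \eqref{eq:H}, we obtain a necessary and sufficient condition for distinctness.

\begin{cor}\label{cor1}
Let $F$ be fixed or, more generally, let it depend on $n$ with $n\sigma^2/(\log n)^5\to\infty$. For $1\le k=k(n)\le n$, put $\rho_n=k^2q_n\sqrt{\log(en/k)}$. Then
\[
\Pbb(U_{n,k})\to1\iff\rho_n\to0,\qquad
\Pbb(U_{n,k})\to0\iff\rho_n\to\infty.
\]
If $k=o(n)$ and $\rho_n\to\rho<\infty$, then $T_{n,k}(0)$ converges in distribution to $\Po(\rho\sqrt{\pi/2})$.
\end{cor}

For fixed $F$ we have $q_n=O(n^{-1/2})$, by \eqref{eq:q} below, so Corollary~\ref{cor1} contains the sufficiency of \eqref{eq:old}. The next three corollaries follow by estimating $q_n(g)$; this is done in Appendix~\ref{app:cor}.

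In Model $M_{[0,1]}$, let $d\in\{1,2,\dots,\infty\}$ be the dimension of the vector space over $\mathbb Q$ spanned by $D-D$. If $D$ is finite, the group generated by $D-D$ is isomorphic to $\mathbb Z^d$. In that case, fix a basis of this group and a point $a_0\in D$, let $\Sigma$ be the covariance matrix of the coordinate vector of $X_{12}-a_0$, and put
\[
\kappa=(4\pi)^{-d/2}(\det\Sigma)^{-1/2}.
\]

\begin{cor}\label{cor2}
In Model $M_{[0,1]}$ the following hold.
\begin{enumerate}
\item[(i)] If $D$ is finite, $d\le3$ and $k/(n^d/\log n)^{1/4}\to t\in[0,\infty]$, then
\[
\Pbb(U_{n,k})\to\exp\Bigl\{-\kappa t^2\sqrt{\pi(4-d)/8}\Bigr\}.
\]
\item[(ii)] If $D$ is finite, $d=4$ and $k/n\to t\in[0,1]$, then $\Pbb(U_{n,k})\to e^{-\kappa H(t)/2}$.
\item[(iii)] If $5\le d\le\infty$, then $\Pbb(U_{n,n})\to1$.
\item[(iv)] If $D$ does not lie in a lattice, then $\Pbb(U_{n,k})\to1$ for every $k=O((n/\log n)^{1/4})$. Thus \eqref{eq:old} is necessary only in the lattice case.
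\end{enumerate}
\end{cor}

In Model $M_1$ we have $d=1$ and $\kappa=\pi^{-1/2}$, so
\[
\Pbb(U_{n,k})\to\exp\bigl\{-\sqrt{3/8}\;t^2\bigr\}\qquad\text{when } k\sim t\,(n/\log n)^{1/4}.
\]
Example 4.2 of \citet{M2026a}, in which a match consists of $d$ fair games with rationally independent weights, is a special case of (iii) when $d\ge5$. For $d=4$ in that example, (ii) gives $\Pbb(U_{n,n})\to e^{-1/(2\pi^2)}$.

Because Theorem~\ref{thm1} is uniform in $F$, it also tells us how fine a uniform grid of outcomes must be to separate all the players.

\begin{cor}\label{cor3}
If $F$ is uniform on $\{0,\frac1\ell,\frac2\ell,\dots,1\}$ and $\ell/n^{3/2}\to t\in(0,\infty)$, then
\[
\Pbb(U_{n,n})\to\exp\Bigl\{-\frac1{2t}\sqrt{3/\pi}\Bigr\}.
\]
\end{cor}

In the range \eqref{eq:old}, once $k/\log n\to\infty$, the smallest gap has an exponential limit law.

\begin{cor}\label{cor4}
Let $F$ be fixed, $k/\log n\to\infty$ and $k=o((n/\log n)^{1/4})$. Then, for every $t>0$,
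\[
\Pbb\left(\min_{n-k<i<n}\bigl(s_{(i+1)}-s_{(i)}\bigr)>\frac{t\,\sigma\sqrt{2n}}{k^2\sqrt{\log(n/k)}}\right)\to e^{-t}.
\]
\end{cor}

\begin{rem}
Replacing every $X_{ij}$ by $1-X_{ij}$ preserves the model and reverses the order of the scores. All the results above therefore hold for the $k$ smallest scores as well.
\end{rem}

\begin{rem}
We do not claim that the rate $\eta$ is optimal, but some lower bound on $\sigma$ is needed. Let a match be drawn with probability $1-(\log n)/n$ and have a uniform outcome on $[0,1]$ otherwise, so that $n\sigma^2=(\log n)/12$. Almost surely, two players tie exactly when both draw all their matches. Such players are the isolated vertices of $G(n,(\log n)/n)$, whose number is asymptotically $\Po(1)$ \citep{ER1960}. Hence $\Pbb(U_{n,n})\to2/e$, whereas $e^{-\lambda_{n,n}(0)}\to e^{-1/2}$.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm1}]
We begin with some notation and reductions, and then state three lemmas. Write $q=q_n(g)$, $T=T_{n,k}(g)$ and
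\[
L=\log n,\qquad B=\sigma\sqrt n,\qquad \eps=\frac{(1+g)L^{3/2}}{B},
\qquad\text{so that}\quad\eta=(\eps L)^{1/4}.
\]
In this proof and in Appendices~\ref{app:1}--\ref{app:5}, the positive constants $c,C$ and those implied by $O(\cdot)$ and $\asymp$ are absolute. Since $\sigma\le1/2$, we have $\eps\ge\sqrt{L/n}$ and $\eta\ge n^{-1/8}$.

As $g\downarrow0$, $T_{n,k}(g)\to T_{n,k}(0)$ pointwise and $q_n(g)\to q_n(0)$, so it is enough to treat $g>0$. Both assertions are trivial when $\eta$ exceeds a given absolute constant. They also hold when $q<n^{-3}$, because then $\lambda$ and $\Pbb(T>0)$ are at most $\binom n2q\le1/n$. From now on, including in the lemmas, we therefore assume that
\begin{equation}\label{eq:stand}
g>0,\qquad q\ge n^{-3},\qquad\eta\le\eta_0,
\end{equation}
where $\eta_0$ is a sufficiently small absolute constant. In particular, $n$ and $B$ are large and $\eps$ is small.

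Apply the Berry--Esseen theorem to $\sum_{j\ge3}X_{1j}$, conditionally on all other matches. This gives the first of the following bounds, and \eqref{eq:H} then gives the second:
\begin{equation}\label{eq:q}
q\le\frac{C(1+g)}{B}=\frac{C\eps}{L^{3/2}},\qquad
\lambda\le\frac{Ck^2\eps}{L}.
\end{equation}

Put $\xi_{ij}=X_{ij}-\frac12$ and $\bar s_i=\sum_{j\ne i}\xi_{ij}=s_i-\frac{n-1}2$. Let $S_m$ and $S_m'$ be independent sums, each of $m$ independent copies of $\xi_{12}$. For $x\in[-\infty,\infty)$, define
\[
I_{uv}=\1\Bigl\{|\bar s_u-\bar s_v|\le g,\ \frac{\bar s_u+\bar s_v}2>xB\Bigr\},\quad
W(x)=\sum_{u<v}I_{uv},\quad
\Lambda(x)=\binom n2q\,\Psi(\sqrt2x).
\]

\begin{lem}\label{lem1}
Let $n-4\le m\le n-1$ and $|b|\le2(1+g)$. For $-\infty\le x\le4\sqrt L$,
\begin{equation}\label{eq:one}
\Pbb(S_m>xB+b)=\Psi(x)(1+O(\eps)).
\end{equation}
For all $x\in[-\infty,\infty)$ and all Borel sets $A\subset\mathbb R$,
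\begin{multline}\label{eq:two}
\Pbb\Bigl(S_m-S_m'\in A,\ \frac{S_m+S_m'}2>xB+b\Bigr)\\
=\Pbb(S_m-S'_m\in A)\,\Psi(\sqrt2x)(1+O(\eps))+O(n^{-10}).
\end{multline}
\end{lem}
\begin{proof}
See Appendix~\ref{app:1}.
\end{proof}

\begin{lem}\label{lem2}
For $-\infty\le x\le2\sqrt L$,
\[
\Ebb W(x)=\Lambda(x)(1+O(\eps)),\qquad
\dtv\bigl(W(x),\Po(\Lambda(x))\bigr)\le C\sqrt{\eps\Lambda(x)}.
\]
\end{lem}
\begin{proof}
See Appendix~\ref{app:2}.
\end{proof}

\begin{lem}\label{lem3}
There is an absolute constant $K\ge4$ for which the following holds. Suppose that $\delta=K(\eps+\sqrt{L/k})\le1/2$, and define $x_-<x_+$ by
\[
\Psi(x_+)=(1-\delta)k/n,\qquad\Psi(x_-)=\min\{1,(1+\delta)k/n\}.
\]
Then $x_+\le2\sqrt L$, $\Lambda(x_\pm)=\lambda e^{O(\delta)}$, and
\[
\Pbb\bigl(W(x_+)\le T\le W(x_-)\bigr)\ge1-2/n.
\]
\end{lem}
\begin{proof}
See Appendix~\ref{app:3}.
\end{proof}

Let $k_0=\lceil16K^2L\rceil$. If $\eta_0$ is small enough, then $k_0\le n$ and $K\eps\le1/4$.

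Suppose first that $k\ge k_0$, so that Lemma~\ref{lem3} applies. By \eqref{eq:q}, $\sqrt{L/k}\le C\eta\lambda^{-1/4}$. Therefore
\begin{equation}\label{eq:ld}
\lambda\delta\le C(\lambda\eps+\lambda^{3/4}\eta)\le C(1+\lambda)\eta.
\end{equation}
Since $W(x_-)-W(x_+)$ is a nonnegative integer, Lemmas~\ref{lem2} and~\ref{lem3} give
\[
\Pbb\bigl(T\ne W(x_-)\bigr)\le\frac2n+\Ebb W(x_-)-\Ebb W(x_+)\le\frac2n+C\lambda\delta.
\]
Using Lemma~\ref{lem2} again, together with $\dtv(\Po(a),\Po(a'))\le|a-a'|$, we obtain
\[
\dtv(T,\Po(\lambda))\le\frac2n+C\lambda\delta+C\sqrt{\eps\lambda}.
\]
In view of \eqref{eq:ld}, this proves \eqref{eq:main2}.

For \eqref{eq:main1}, we first check that
\begin{equation}\label{eq:void}
\bigl|\Pbb(W(x)=0)-e^{-\Lambda(x)}\bigr|\le C\eta^2\qquad(-\infty\le x\le2\sqrt L).
\end{equation}
If $\Lambda(x)\le L$, this follows from Lemma~\ref{lem2}. Otherwise, since $\Lambda(2\sqrt L)\le n^{-2}$, there is $x'\in(x,2\sqrt L)$ with $\Lambda(x')=L$. Then $e^{-\Lambda(x)}\le1/n$ and $\Pbb(W(x)=0)\le\Pbb(W(x')=0)\le1/n+C\eta^2$, so \eqref{eq:void} holds again. Now, by Lemma~\ref{lem3},
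\[
\Pbb(W(x_-)=0)-\frac2n\le\Pbb(T=0)\le\Pbb(W(x_+)=0)+\frac2n,
\]
and by the mean value theorem and \eqref{eq:ld},
\[
\bigl|e^{-\Lambda(x_\pm)}-e^{-\lambda}\bigr|\le C\lambda\delta\,e^{-c\lambda}\le C\eta.
\]
Together with \eqref{eq:void}, these two estimates prove \eqref{eq:main1}.

Finally, suppose that $k<k_0$. By \eqref{eq:q}, $\lambda\le\lambda_{n,k_0}(g)\le C\eta^4$. By \eqref{eq:main1} for $k_0$,
\[
\Pbb(T>0)\le\Pbb(T_{n,k_0}(g)>0)\le C\eta.
\]
Thus the law of $T$ and $\Po(\lambda)$ both give mass $1-O(\eta)$ to zero, and both assertions follow.
\end{proof}

\appendix

\section{Proofs}

Let $\varphi$ be the standard normal density. The hazard rate $h=\varphi/\Psi$ is increasing, and $h(x)\asymp1+x$ for $x\ge0$. Since $(\log\Psi)'=-h$, it follows that
\begin{equation}\label{eq:shift}
\Psi(y)=\Psi(x)(1+O(\eps))\quad\text{if } |x|=O(\sqrt L)\text{ and }|y-x|=O(\eps/\sqrt L).
\end{equation}
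It also follows that, with $p=\Psi(x)$,
\begin{equation}\label{eq:elast}
0\le\frac{d\log H(p)}{d\log p}=\frac{\sqrt2\,h(\sqrt2x)}{h(x)}\le C\qquad(0<p<1).
\end{equation}

\subsection{Proof of Lemma \ref{lem1}}\label{app:1}

We need the following form of Cram\'er's classical estimate. To make its uniformity evident, we include the standard proof in Appendix~\ref{app:4}.

\begin{claim}\label{cl1}
Let $V_1,\dots,V_m$ be independent, with $\Ebb V_i=0$, $|V_i|\le1$ and $\tau^2=\sum_i\Var V_i$. If $(1+|y|)^3\le c_0\tau$, where $c_0>0$ is a small absolute constant, then
\[
\Pbb\Bigl(\sum_iV_i>y\tau\Bigr)=\Psi(y)\Bigl(1+O\bigl((1+|y|)^3/\tau\bigr)\Bigr).
\]
\end{claim}

\begin{proof}[Proof of Lemma~\ref{lem1}]
Suppose first that $|x|\le4\sqrt L$. Then $(xB+b)/(\sigma\sqrt m)=x+O(\eps/\sqrt L)$, and \eqref{eq:one} follows from Claim~\ref{cl1} and \eqref{eq:shift}.

For \eqref{eq:two}, write $S_m=\sum_{i\le m}\xi_i$ and $S_m'=\sum_{i\le m}\xi_i'$, and put
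\[
Y_i=\xi_i-\xi_i',\qquad V_i=\xi_i+\xi_i'.
\]
The map $(\xi_i,\xi_i')\mapsto(-\xi_i',-\xi_i)$ preserves the distribution of the pair, fixes $Y_i$ and changes the sign of $V_i$. Hence, conditionally on $Y=(Y_1,\dots,Y_m)$, the variables $V_i$ are independent, symmetric and bounded by $1$. Their total conditional variance is
\[
\tau^2=\sum_{i=1}^m\Ebb(V_i^2\mid Y_i).
\]
The terms of this sum are independent, lie in $[0,1]$ and have mean $2\sigma^2$, so their variances are at most $2\sigma^2$. Since $\sqrt L/B\le\eps$ is small, Bernstein's inequality gives
\[
\Pbb\bigl(|\tau^2-2m\sigma^2|>10B\sqrt L\bigr)
\le2\exp\Bigl\{-\frac{100B^2L}{4B^2+\frac{20}3B\sqrt L}\Bigr\}\le2n^{-20}.
\]
Outside this exceptional event, which is determined by $Y$, we have $\tau=\sqrt2B(1+O(\sqrt L/B))$. Therefore
\[
y:=\frac{2(xB+b)}\tau=\sqrt2x+O(\eps/\sqrt L),\qquad\frac{(1+|y|)^3}{\tau}=O(\eps).
\]
By Claim~\ref{cl1} and \eqref{eq:shift}, outside the exceptional event,
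\[
\Pbb\Bigl(\frac{S_m+S_m'}2>xB+b\Bigm|Y\Bigr)=\Psi(\sqrt2x)(1+O(\eps)).
\]
The event $\{S_m-S_m'\in A\}$ is also determined by $Y$. Integrating over it gives \eqref{eq:two}.

The remaining values of $x$ follow by monotonicity, because $\Psi(4\sqrt L)\le n^{-8}$ and $\Psi(4\sqrt{2L})\le n^{-16}$. For $x>4\sqrt L$, the left side of \eqref{eq:two} and its main term are both $O(n^{-10})$. For $x<-4\sqrt L$, the left sides of \eqref{eq:one} and \eqref{eq:two} are at least their values at $-4\sqrt L$, and they are at most $1$ and $\Pbb(S_m-S_m'\in A)$, respectively.
\end{proof}

\subsection{Proof of Lemma \ref{lem2}}\label{app:2}

The following claim is proved in Appendix~\ref{app:5}.

\begin{claim}\label{cl2}
Under \eqref{eq:stand}, for all $m\ge n-4$ and $z\in\mathbb R$,
\[
\Pbb(|S_m-S_m'-z|\le2g)\le24q.
\]
\end{claim}

We also use two published results.

\emph{The Stein--Chen bound} \citep[Theorem 1.B]{BHJ1992}. Let $W=\sum_\alpha I_\alpha$ be a finite sum of indicators with mean $\mu>0$. For each $\alpha$, let $W^\alpha$ be coupled with $W$ and have the law of $W$ given $I_\alpha=1$. Then
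\[
\dtv(W,\Po(\mu))\le\frac{1-e^{-\mu}}{\mu}\sum_\alpha\Ebb I_\alpha\;\Ebb|W+1-W^\alpha|.
\]

\emph{Marton's inequality} (\citealp{Mar1986}; see \citealp[Chapter 8]{BLM2013}). Let $R$ consist of $N$ independent random vectors $R_j$, and let $E$ be an event of positive probability determined by $R$. Then $R$ can be coupled with some $R^*$, having the law of $R$ given $E$, so that
\[
\sum_j\Pbb(R_j\ne R_j^*)\le\sqrt{\tfrac N2\log(1/\Pbb(E))}.
\]

\begin{proof}[Proof of Lemma~\ref{lem2}]
Write $W=W(x)$, $\Lambda=\Lambda(x)$ and $p=q\Psi(\sqrt2x)$, so that $\Lambda=\binom n2p$. Since $x\le2\sqrt L$ and $n$ is large, $\Psi(\sqrt2x)\ge n^{-5}$. By \eqref{eq:stand}, $p\ge n^{-8}$, and so $n^{-10}\le\eps p$. Thus the additive error in \eqref{eq:two} is $O(\eps p)$.

\medskip\noindent
\emph{Step 1: the mean.} Given $\xi_{12}=a$, the pair $(\bar s_1,\bar s_2)$ is distributed as $(S_{n-2}+a,\,S'_{n-2}-a)$. Apply \eqref{eq:two} with $A=[-2a-g,-2a+g]$ and $b=0$, and average over $a$. This gives
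\begin{equation}\label{eq:mean}
\Ebb I_{12}=p(1+O(\eps)).
\end{equation}
The model is invariant under relabelling the players, so the first assertion follows.

\medskip\noindent
\emph{Step 2: two upper bounds.} For $m=n-4$ and $|b_1|,|b_2|\le3/2$, \eqref{eq:two} and Claim~\ref{cl2} give
\begin{equation}\label{eq:E1}
\Pbb\Bigl(|S_m+b_1-S_m'-b_2|\le g,\ \frac{S_m+b_1+S_m'+b_2}2>xB\Bigr)\le Cp.
\end{equation}
Next we show that, for $m=n-3$ and every real $z\ge xB-g-1$,
\begin{equation}\label{eq:E2}
\Pbb(|S_m-z|\le g)\le C\sqrt{\eps p}.
\end{equation}
Put $y=(z+g+1)/B\ge x$. If $S_m$ and $S_m'$ both lie in $[z-g,z+g]$, then
\[
|S_m-S_m'|\le2g\qquad\text{and}\qquad yB-2(1+g)<\frac{S_m+S_m'}2\le yB.
\]
The probability of this event is the difference of two instances of \eqref{eq:two}, both with $y$ in place of $x$ and $A=[-2g,2g]$, one with $b=-2(1+g)$ and the other with $b=0$. The main terms cancel. Hence, by Claim~\ref{cl2},
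\[
\Pbb(|S_m-z|\le g)^2\le C\eps q\,\Psi(\sqrt2y)+Cn^{-10}\le C\eps p,
\]
which is \eqref{eq:E2}.

\medskip\noindent
\emph{Step 3: the coupling.} Let $R_2=\xi_{12}$ and $R_j=(\xi_{1j},\xi_{2j})$ for $3\le j\le n$. These are independent, and $R=(R_2,\dots,R_n)$ determines $I_{12}$. By \eqref{eq:mean}, $\Pbb(I_{12}=1)\ge n^{-9}$. Marton's inequality therefore couples $R$ with some $R^*$, distributed as $R$ given $I_{12}=1$, such that
\begin{equation}\label{eq:marton}
\sum_{j=2}^n\Pbb(R_j\ne R_j^*)\le C\sqrt{nL}.
\end{equation}
Generate the matches among players $3,\dots,n$ independently of $(R,R^*)$. Together with $R$, they form a tournament from Model $M_F$. Together with $R^*$, they form a tournament conditioned on $I_{12}=1$, and we mark its quantities with a star. By the Stein--Chen bound and invariance under relabelling,
\[
\dtv(W,\Po(\Ebb W))\le\Ebb|W+1-W^*|\le\Delta_1+\Delta_2+\Delta_3,
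\]
where, since $I^*_{12}=1$, we may take
\[
\Delta_1=\sum_{u\le2,\ v>u}\Ebb I_{uv},\qquad
\Delta_2=\sum_{u\le2<v}\Ebb I^*_{uv},\qquad
\Delta_3=\sum_{3\le u<v}\Ebb|I_{uv}-I_{uv}^*|.
\]

By \eqref{eq:q}, $p\le q\le C\eps$. So \eqref{eq:mean} gives $\Delta_1\le Cnp\le Cn\sqrt{\eps p}$.

For $\Delta_2$, fix $u\le2<v$ and condition on $(R,R^*)$. Then $\bar s_u^*$ is determined, and $\bar s_u^*>xB-g/2$ because $I^*_{12}=1$. The variable $\bar s_v^*$ is conditionally distributed as $S_{n-3}+b$, where $b=\xi^*_{v1}+\xi^*_{v2}\in[-1,1]$. Now \eqref{eq:E2}, with $z=\bar s_u^*-b$, bounds the conditional probability that $I^*_{uv}=1$. Hence $\Delta_2\le Cn\sqrt{\eps p}$.

For $\Delta_3$, fix $3\le u<v$ and condition on $(R,R^*,\xi_{uv})$. If $R_u=R_u^*$ and $R_v=R_v^*$, then $I_{uv}=I_{uv}^*$. In any case, each of the pairs $(\bar s_u,\bar s_v)$ and $(\bar s^*_u,\bar s^*_v)$ is conditionally distributed as $(S_{n-4}+b_1,\,S'_{n-4}+b_2)$ for some $|b_1|,|b_2|\le3/2$. By \eqref{eq:E1},
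\[
\Ebb|I_{uv}-I^*_{uv}|\le Cp\bigl(\Pbb(R_u\ne R_u^*)+\Pbb(R_v\ne R_v^*)\bigr).
\]
Summing, and using \eqref{eq:marton} and $\sqrt{L/n}\le\eps$, we get $\Delta_3\le Cpn\sqrt{nL}\le C\eps n^2p$.

Since $n^2p\asymp\Lambda$ and $|\Ebb W-\Lambda|\le C\eps\Lambda$, we conclude that
\[
\dtv(W,\Po(\Lambda))\le C\bigl(\sqrt{\eps\Lambda}+\eps\Lambda\bigr).
\]
This gives the second assertion if $\eps\Lambda\le1$. Otherwise that assertion is trivial.
\end{proof}

\subsection{Proof of Lemma \ref{lem3}}\label{app:3}

\begin{proof}
We have $\Psi(x_+)\ge1/(2n)\ge\Psi(2\sqrt L)$, so $x_+\le2\sqrt L$. Since $\Lambda(x)=\binom n2qH(\Psi(x))$, the estimate $\Lambda(x_\pm)=\lambda e^{O(\delta)}$ follows from \eqref{eq:elast}. Let
\[
Z_+=\sum_{i=1}^n\1\{\bar s_i>x_+B-g/2\},\qquad Z_-=\sum_{i=1}^n\1\{\bar s_i>x_-B\}.
\]
Both members of a pair counted by $W(x_+)$ are counted by $Z_+$. If $Z_+\le k$, all such players are among the top $k$, and so $W(x_+)\le T$. If $Z_-\ge k$, the top $k$ centered scores all exceed $x_-B$, and so $T\le W(x_-)$. It remains to bound $\Pbb(Z_+>k)$ and $\Pbb(Z_-<k)$.

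The scores are negatively associated \citep[Proposition 1]{MR2023}. This holds for every $F$: each pair $(X_{ij},1-X_{ij})$ is negatively associated, and the property is preserved by independent unions and by increasing functions of disjoint sets of variables \citep{JP1983}. Consequently $Z_+$ and $Z_-$ are sums of negatively associated indicators. Such a sum $Z$ obeys the usual Chernoff bounds \citep{DR1998}: for $t>0$,
\[
\Pbb(Z\ge\Ebb Z+t)\le\exp\Bigl\{-\frac{t^2}{2(\Ebb Z+t/3)}\Bigr\},\qquad
\Pbb(Z\le\Ebb Z-t)\le\exp\Bigl\{-\frac{t^2}{2\Ebb Z}\Bigr\}.
\]

By \eqref{eq:one}, $\Ebb Z_+=(1-\delta)k(1+O(\eps))$. Since $\delta\ge K\eps$, this is at most $(1-\delta/2)k$ if $K$ is large enough. Thus $\Pbb(Z_+>k)\le e^{-\delta^2k/8}$.

If $x_-=-\infty$, then $Z_-=n\ge k$. Otherwise $\Ebb Z_-=(1+\delta)k(1+O(\eps))$, which lies in $[(1+\delta/2)k,\,2k]$ if $K$ is large enough. Thus $\Pbb(Z_-<k)\le e^{-\delta^2k/16}$.

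Since $\delta^2k\ge K^2L\ge16L$, both probabilities are at most $1/n$.
\end{proof}

\subsection{Proof of Claim \ref{cl1}}\label{app:4}

\begin{proof}
For $y\le0$ the claim follows from the Berry--Esseen theorem, because $\sum_i\Ebb|V_i|^3\le\tau^2$ and $\Psi(y)\ge1/2$. For $y>0$ we use exponential tilting, as in \citet[Section XVI.7]{F1971}.

Let $\chi_i(u)=\log\Ebb e^{uV_i}$ and $\chi=\sum_i\chi_i$. The derivatives $\chi_i''(u)$ and $\chi_i'''(u)$ are the second and third central moments of $V_i$ under the measure tilted by $e^{uV_i}$. Hence $|\chi_i'''(u)|\le2\chi_i''(u)\le2e\Var V_i$ for $0\le u\le1$. With $\theta=y/\tau$, Taylor's formula gives
\[
\chi(\theta)=\frac{y^2}2+O(y^3/\tau),\qquad
\chi'(\theta)=y\tau+O(y^2),\qquad
\chi''(\theta)=\tau^2(1+O(y/\tau)).
\]
Let $\Pbb_\theta$ be the measure with density $\exp\{\theta\sum_iV_i-\chi(\theta)\}$. Under it the $V_i$ are independent, and $N=(\sum_iV_i-y\tau)/\tau$ has mean $O(y^2/\tau)$ and variance $1+O(y/\tau)$. By the Berry--Esseen theorem, the distribution function of $N$ under $\Pbb_\theta$ is uniformly within $O((1+y)^2/\tau)$ of $\Phi$. The function $u\mapsto e^{-yu}\1\{u>0\}$ has total variation $2$, so
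\begin{align*}
\Pbb\Bigl(\sum_iV_i>y\tau\Bigr)
&=e^{\chi(\theta)-y^2}\,\Ebb_\theta\bigl(e^{-yN}\1\{N>0\}\bigr)\\
&=e^{-y^2/2+O(y^3/\tau)}\Bigl(e^{y^2/2}\Psi(y)+O\bigl((1+y)^2/\tau\bigr)\Bigr).
\end{align*}
The claim follows because $e^{y^2/2}\Psi(y)\ge c/(1+y)$.
\end{proof}

\subsection{Proof of Claim \ref{cl2}}\label{app:5}

\begin{proof}
We use a Fourier smoothing argument of the kind introduced by \citet{Es1966}. The triangular function $\psi(z)=\max\{0,1-|z|/g\}$ can be written as $\psi(z)=\int\cos(uz)\,\nu(du)$, where $\nu$ is the probability measure with density $(1-\cos gu)/(\pi gu^2)$.

By symmetry, $\xi_{12}$ has the real characteristic function $f(u)=\Ebb\cos(u\xi_{12})$. Put $w=w(u)=f(u)^2\in[0,1]$. The variable
\begin{equation}\label{eq:diff}
s_1-s_2=2\xi_{12}+\sum_{j=3}^n(\xi_{1j}-\xi_{2j})
\end{equation}
has characteristic function $f(2u)w^{n-2}$. By Jensen's inequality,
\[
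f(2u)=2\,\Ebb\cos^2(u\xi_{12})-1\ge2w-1.
\]
If $w\ge0.9$, then $w^2(2w-1)\ge1/2$. If $w<0.9$, we use $w^2(2w-1)\ge-1$. In both cases,
\[
f(2u)w^{n-2}\ge\tfrac12w^{n-4}-\tfrac32(0.9)^{n-4}.
\]
Since $q\ge\Ebb\psi(s_1-s_2)=\int f(2u)w^{n-2}\,d\nu$, it follows from \eqref{eq:stand} that
\[
\int w^{n-4}\,d\nu\le2q+3(0.9)^{n-4}\le3q.
\]
Therefore, for $m\ge n-4$ and every $z$,
\[
\Pbb(|S_m-S_m'-z|\le g/2)\le2\,\Ebb\psi(S_m-S_m'-z)=2\int\cos(uz)\,w^m\,d\nu\le6q.
\]
A closed interval of length $4g$ is covered by four closed intervals of length $g$, and the claim follows.
\end{proof}

\subsection{Proofs of Corollaries \ref{cor2}--\ref{cor4}}\label{app:cor}

We keep the notation $f$ and the representation \eqref{eq:diff}. The assumptions \eqref{eq:stand} are no longer in force, and constants may depend on $F$ when $F$ is fixed.

\begin{proof}[Proof of Corollary~\ref{cor2}]
Let $D$ be finite. In the chosen basis, the terms $\xi_{1j}-\xi_{2j}$ are the steps of a symmetric random walk on $\mathbb Z^d$ with finite range and covariance matrix $2\Sigma$. The possible steps generate $\mathbb Z^d$ and include $0$. By the local limit theorem \citep[Section 7]{S1976}, the probability that such a walk is at a given point after $m$ steps is asymptotic to $(2\pi m)^{-d/2}(\det2\Sigma)^{-1/2}$. The independent term $2\xi_{12}=X_{12}-X_{21}$ takes finitely many values, all in $D-D$. Hence
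\[
q_n\sim\kappa n^{-d/2}.
\]

In (i), if $0<t<\infty$, then $\log(en/k)\sim(1-d/4)\log n$, so $\rho_n\to\kappa t^2\sqrt{1-d/4}$ and Corollary~\ref{cor1} applies. The cases $t=0$ and $t=\infty$ follow because $U_{n,k}$ decreases in $k$. In (ii), $\lambda_{n,k}(0)\to\kappa H(t)/2$, and \eqref{eq:main1} applies.

For (iii), choose $e_1,\dots,e_5\in D-D$ linearly independent over $\mathbb Q$. The law of $\xi_{1j}-\xi_{2j}$ is a mixture that gives some weight $\alpha>0$ to the uniform law on $\{\pm e_1,\dots,\pm e_5\}$. The number $N$ of terms in \eqref{eq:diff} drawn from this component is binomial with parameters $n-2$ and $\alpha$. Condition on which terms these are and on the values of all the other terms. A tie then requires a simple random walk on $\mathbb Z^5$ to be at one specified point after $N$ steps. Thus $q_n\le C\,\Ebb(1+N)^{-5/2}=O(n^{-5/2})$, and $\Pbb(U_{n,n}^c)\le\binom n2q_n\to0$.

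For (iv), fix $a>0$. The function $z\mapsto a^{-1}\int_{-a}^a(1-|u|/a)\cos(uz)\,du$ is nonnegative and equals $1$ at $z=0$. As $D$ does not lie in a lattice, $|f(u)|<1$ for $u\ne0$. Hence, by Laplace's method,
\[
q_n\le\frac1a\int_{-a}^af(u)^{2(n-2)}\,du\sim\frac{\sqrt\pi}{a\sigma\sqrt n}.
\]
Since $a$ is arbitrary, $q_n=o(n^{-1/2})$, and Corollary~\ref{cor1} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor3}]
Here $\sigma^2\to1/12$ and $s_1-s_2\in\ell^{-1}\mathbb Z$. By Fourier inversion,
\[
q_n=\frac1{2\pi\ell}\int_{-\pi\ell}^{\pi\ell}f(2u)f(u)^{2(n-2)}\,du,\qquad
f(u)=\frac{\sin\bigl((\ell+1)u/(2\ell)\bigr)}{(\ell+1)\sin\bigl(u/(2\ell)\bigr)}.
\]
On the range of integration $|f(u)|\le\pi/|u|$, so the part $|u|>2\pi$ contributes $O(4^{-n})$ to the integral. On $[-2\pi,2\pi]$, $f(u)$ converges uniformly to $\sin(u/2)/(u/2)$, and $f(u)=1-\sigma^2u^2/2+O(u^4)$ uniformly in $\ell$. By Laplace's method, the integral is asymptotic to $\sqrt{12\pi/n}$. Thus $\lambda_{n,n}(0)=\binom n2q_n\to\sqrt{3/\pi}/(2t)$, and \eqref{eq:main1} applies.
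\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor4}]
Let $g=t\sigma\sqrt{2n}/(k^2\sqrt{\log(n/k)})$. The event in question is $\{T_{n,k}(g)=0\}$. The assumptions on $k$ give $g\to\infty$ and $g=o(\sqrt n/(\log n)^{5/2})$, so $\eta\to0$. By \eqref{eq:diff}, $\Var(s_1-s_2)=2n\sigma^2$, and the Berry--Esseen theorem gives
\[
q_n(g)=2\Phi\Bigl(\frac g{\sigma\sqrt{2n}}\Bigr)-1+O(n^{-1/2})\sim\frac{g}{\sigma\sqrt{\pi n}}.
\]
By \eqref{eq:H}, $\lambda_{n,k}(g)\sim k^2q_n(g)\sqrt{\frac\pi2\log(n/k)}\to t$, and \eqref{eq:main1} applies.
\end{proof}

\end{document}
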